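\documentclass[runningheads,envcountsect]{llncs}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\spnewtheorem{Remark}{Remark}[section]{\bfseries}{\rmfamily}

\begin{document}

\title{A Short Hardness Proof for the Control of Condorcet Voting with
       Uncovered Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Hardness Proof for the Control of Condorcet Voting}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem stated by Berghammer and Schnoor: it is
NP-hard to decide whether a given alternative can be brought into the (Gilles,
or upward) uncovered set by deleting at most a given number of voters.
We reduce directly from vertex cover.
Each voter builds a ranking by adding the alternatives one at a time at the top
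or at the bottom.
Then, whichever voters are deleted, every alternative that beats the
distinguished one also covers it, and a single count finishes the proof.
The only result we use without proof is the NP-hardness of vertex cover.
\end{abstract}

\section{Introduction}\label{Sec1}

The result of an election depends on who takes part in it.
An organizer who knows the ballots may therefore try to help a favourite
alternative by excluding a few voters.
This is called \emph{constructive control by deleting voters}.
Bartholdi, Tovey and Trick \cite{BTT} proved that it is NP-hard if the favourite
has to become a Condorcet winner, that is, has to beat every rival in a majority
comparison.
Many elections have no such winner, and a common remedy is to let all
\emph{uncovered} alternatives win.
Berghammer and Schnoor \cite[Theorem~5.1]{BS} state that control is NP-hard
for this winning condition too; see \cite{BSJ} for the journal version of their
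work.

The new difficulty is that an alternative may be beaten and still be uncovered,
so a reduction must also keep track of how the rivals fare against each other.
The argument of \cite{BS} passes from a restricted form of 1-in-3 satisfiability
to a restricted form of exact cover by 4-sets.
It then sets up four groups of voters, computes four families of majority
margins and ends with a tight counting argument.
That last step overlooks one group of voters, and the reduction as given in
\cite{BS} is not correct (Remark~\ref{Gap}).

In this paper we remove the difficulty by choosing the rankings so that, after
any deletion, the favourite is uncovered exactly if it is unbeaten.
What remains is to keep many voters in such a way that each of some prescribed
sets contains at least half of them.
Vertex cover reduces to this at once.
A graph with $n$ vertices and $m$ edges and a bound $k$ yield an election with
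$n+k$ voters and $m+2$ alternatives.
No intermediate problem, no regularity assumption and no table of margins is
needed.

The ingredients have been used before.
Our rankings are the \emph{caterpillar group-separable} ones (see, e.g.,
\cite{KE}), a special case of Inada's group-separable preferences \cite{Inada}.
The closest work is that of Faliszewski, Karpov and Obraztsova \cite{FKO}, who
show that several election problems remain NP-hard for such preferences.
As we recall, these include voter control for Condorcet winners, and the idea of
encoding sets by caterpillar rankings should be credited to them.
Padding voters, together with one extra alternative that bounds the number of
the other voters, occur in the reduction of Rothe, Spakowski and Vogel
\cite{RSV} for Young elections.
Yang \cite{Yang} proves hardness of control for Maximin and a Copeland rule by
arguing about unbeaten alternatives.
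Our contribution is to combine these devices into a short proof for the
uncovered set.

\section{Voting-theoretic Preliminaries}\label{Sec2}

An \emph{election} is given by a finite set $N$ of voters, a finite set $A$ of
alternatives and, for each voter, a \emph{ranking}, that is, a linear strict
order on $A$.
Suppose that only the voters of a set $X \subseteq N$ take part.
For $a,b \in A$ we say that
\begin{itemize}
\item $b$ \emph{beats} $a$ in $X$ if more than half of the voters in $X$ rank
      $b$ above $a$;
\item $b$ \emph{covers} $a$ in $X$ if, in $X$, the alternative $b$ beats $a$ and
      every alternative that beats $b$ also beats $a$;
\item $a$ is \emph{uncovered} in $X$ if no alternative covers $a$ in $X$.
\end{itemize}
This is the Gilles or upward covering used in \cite{BS}.
Two alternatives may tie, and an unbeaten alternative is always uncovered.

\begin{Definition}\label{Control}
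\emph{Constructive control by deleting voters with uncovered winners} is the
following problem.
\begin{center}
\begin{tabular}{lp{10cm}}
Input:    & An election with voter set $N$, an alternative $a^*$ and a natural
            number $d$. \\
Question: & Is there a set $X \subseteq N$ with $|N \setminus X| \leq d$ such
            that $a^*$ is uncovered in $X$?
\end{tabular}
\end{center}
\end{Definition}

\section{Encoding Sets of Voters by Rankings}\label{Sec3}

We first turn an arbitrary list of sets of voters into an election.

\begin{Definition}\label{Encoding}
For subsets $T_1,\dots,T_r$ of a finite set $N$, the election
$E(N;T_1,\dots,T_r)$ has the voters $N$ and the alternatives
$a_0,a_1,\dots,a_r$.
Voter $v$ starts with the ranking that consists of $a_0$ alone.
For $j = 1,\dots,r$ in turn, $v$ then adds $a_j$ at the bottom if $v \in T_j$,
and at the top otherwise.
\end{Definition}

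\noindent
For example, if $r = 4$ and $v$ lies in $T_1$ and $T_4$ only, then the ranking
of $v$ is $a_3 > a_2 > a_0 > a_1 > a_4$.

\begin{Lemma}\label{Half}
In $E(N;T_1,\dots,T_r)$, the alternative $a_0$ is uncovered in $X \subseteq N$
iff each of the sets $T_1,\dots,T_r$ contains at least half of the voters of
$X$.
\end{Lemma}

\begin{proof}
If $i < j$, then $a_i$ is already present when $a_j$ is added.
So $v$ ranks $a_j$ above $a_i$ iff $v \notin T_j$, and hence
\begin{equation}\label{Beat}
a_j \text{ beats } a_i \text{ in } X
\quad\Longleftrightarrow\quad
|X \cap T_j| < \tfrac12 |X|
\qquad\quad (0 \leq i < j \leq r).
\end{equation}
The right-hand side does not depend on $i$.

If every $T_j$ contains at least half of $X$, then $a_0$ is unbeaten and thus
uncovered.
If some $T_j$ does not, then $a_j$ beats $a_0,\dots,a_{j-1}$.
An alternative that beats $a_j$ therefore has an index larger than $j$, and by
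(\ref{Beat}) it beats $a_0$ as well.
So $a_j$ covers $a_0$. \qed
\end{proof}

\section{Vertex Cover Reduces to Control}\label{Sec4}

We start from the following problem, which is NP-hard by Karp \cite{Karp}.

\begin{Definition}
\emph{Vertex cover} is the following problem.
\begin{center}
\begin{tabular}{lp{10cm}}
Input:    & A graph with vertex set $V$ and edges $e_1,\dots,e_m \subseteq V$,
            and an integer $k$ with $1 \leq k \leq |V|$. \\
Question: & Is there a set $H \subseteq V$ with $|H| = k$ that meets every edge?
\end{tabular}
\end{center}
\end{Definition}

\noindent
Asking for $|H| = k$ is the same as asking for $|H| \leq k$, because a cover can
be enlarged.
We are ready for the main result.

\begin{Theorem}\label{Main}
Constructive control by deleting voters with uncovered winners is NP-hard.
\end{Theorem}

\begin{proof}
Given an instance of vertex cover, take a set $D$ of $k$ new elements and a
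subset $D' \subseteq D$ with $k-1$ elements.
We construct, in polynomial time, the election
$$
E(V \cup D;\ e_1 \cup D',\,\dots,\,e_m \cup D',\ D)
$$
and put $a^* = a_0$ and $d = |V| - k$.
Thus at least $2k$ voters have to be kept.
By Lemma~\ref{Half}, control is possible iff there is a set
$X \subseteq V \cup D$ with $|X| \geq 2k$ such that $D$ and each $e_j \cup D'$
contain at least half of $X$.

If $H$ is a vertex cover of size $k$, then $X = H \cup D$ is such a set.
Indeed, it has $2k$ elements, of which $k$ lie in $D$ and at least $1 + (k-1)$
lie in each $e_j \cup D'$.

Conversely, let $X$ be such a set.
From $k \geq |X \cap D| \geq \frac12|X| \geq k$ we get $D \subseteq X$ and
$|X| = 2k$, so $H = X \setminus D$ consists of $k$ vertices.
Each $e_j \cup D'$ contains at least $k$ elements of $X$, and only $k-1$ of them
lie in $D'$.
Hence $H$ meets every edge. \qed
\end{proof}

\noindent
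This completes the proof of \cite[Theorem~5.1]{BS}.
Every successful $X$ above has exactly $2k$ elements, so it makes no difference
whether at most $d$ or exactly $d$ voters are to be deleted.
With one more voter, the construction also handles the convention that $a^*$
must win alone.

\begin{Corollary}\label{Unique}
The problem of Definition~\ref{Control} is also NP-hard if $a^*$ is required to
be the only uncovered alternative in $X$.
\end{Corollary}

\begin{proof}
In $E(N;T_1,\dots,T_r)$, the alternative $a_0$ is the only uncovered one in $X$
iff every $T_j$ contains more than half of $X$.
For if this condition holds, then $a_0$ beats all other alternatives, so it is
uncovered and covers them.
If it fails, take the largest $j$ for which it fails.
Then $a_j$ is not beaten by any $a_i$ with $i<j$ and beats every $a_i$ with
$i>j$, so it is uncovered.

Now use the reduction above with $|D| = k+1$, $|D'| = k$ and the same $d$, so
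that at least $2k+1$ voters are kept.
For a vertex cover $H$ of size $k$, each of the sets $D$ and $e_j \cup D'$
contains at least $k+1$ of the $2k+1$ voters in $H \cup D$.
Conversely, let $X$ be successful.
Then $k+1 \geq |X \cap D| > \frac12|X| \geq k+\frac12$ gives $D \subseteq X$ and
$|X| = 2k+1$.
The $k$ vertices of $X \setminus D$ meet each $e_j$, because $e_j \cup D'$
contains at least $k+1$ voters of $X$. \qed
\end{proof}

\begin{Remark}\label{Gap}
We explain the problem with the reduction in \cite{BS}, in the notation used
there.
The alternatives are $a^*$, $s_1,\dots,s_n$ and $b_1,\dots,b_n$, and $n/4$
voters may be deleted.
Initially each $b_j$ leads $s_j$ by $n/4-3$ votes, and $a^*$ leads each $s_j$ by
$3n/4+1$ votes.
The proof assumes that only deletions from the third group of voters help the
$s_j$ against the $b_j$.
However, a ranking $B_{\neq i} > a^* > s_i > b_i > S_{\neq i}$ of the second
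group places $b_j$ above $s_j$ for all $j \neq i$.
Delete one such ranking for each $i = 1,\dots,n/4$.
Then every $s_j$ gains at least $n/4-2$ votes on $b_j$ and so beats it, while
$a^*$ still beats every $s_j$.
Thus no $s_j$ and no $b_j$ covers $a^*$, whether or not an exact cover exists.
This remark concerns the preprint \cite{BS} only; we have not examined the proof
in \cite{BSJ}.
\end{Remark}

\section{Conclusion}\label{Sec5}

We have derived the NP-hardness of control by deleting voters with uncovered
winners directly from vertex cover.
The proof rests on one property of Definition~\ref{Encoding}: the comparison of
two alternatives depends only on the one that was added later.
Deleting voters preserves this property, and it makes beating the favourite the
same as covering it.
In particular, the hardness does not rely on alternatives that are beaten and
yet uncovered.
It would be interesting to know whether the same encoding gives equally short
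proofs for other types of control, such as the partition of voters.

\end{document}
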